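\documentclass{amsart}
\usepackage{amssymb,hyperref}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ve}{\varepsilon}
\newcommand{\sig}{\sigma}
\newcommand{\ka}{\kappa}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[Berry--Esseen theorems and noise thresholds]{Berry--Esseen theorems and sharp noise thresholds for matrix products with absolutely continuous noise}
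\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $S_n=\ln\|g_n\cdots g_1x_0\|$ for $g_j=A_j(I+\ve_j\Gamma_j)$. The deterministic matrices $A_j\in GL(d,\bbR)$ and the numbers $\ve_j\in(0,1/2]$ are arbitrary. The $\Gamma_j$ are independent centered random matrices of norm at most one, with densities bounded by $\ka$. For $d=2$ we prove the Berry--Esseen bound $C/\sqrt{\Var(S_n)}$ with a constant that depends on $\ka$ alone. We assume no contraction, no bound on the $A_j$ and no lower bound on the noise. As a consequence, the same bound holds with an absolute constant for $\ln|\det H|$, for every real tridiagonal matrix $H$ with independent nondegenerate Gaussian diagonal entries and deterministic off-diagonal entries.

For $d\geq3$ no such bound exists, and we determine how much noise the central limit theorem needs. For iid $\Gamma_j$ and a common noise level $\ve=\ve(n)\geq1/n$, it holds uniformly in $(A_j)$ if and only if $\ve\sqrt n\to\infty$ when $d=2$, and if and only if $\ve\sqrt n/\ln n\to\infty$ when $d\geq3$.
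\end{abstract}
\maketitle

\section{Introduction}
Let $S_n$ be a sum of independent random variables bounded by one, and let $\sig_n^2$ be its variance. By the Berry--Esseen theorem, the distribution function of $(S_n-\bbE[S_n])/\sig_n$ differs from the normal one by at most $C/\sig_n$, where $C$ is an absolute constant. The summands may be as degenerate as we like: the central limit theorem (CLT) needs only $\sig_n\to\infty$. Under dependence one expects a competition between the variance and the rate of mixing. For inhomogeneous Markov chains it was settled by Dobrushin \cite{Dob}, see also \cite{SV}. If the summands are bounded and their variances are bounded below, then the CLT holds when the minimal ergodic coefficient is much larger than $n^{-1/3}$, and it can fail at that order.

This paper asks the same questions for $S_n=\ln\|g_n\cdots g_1x_0\|$, where the $g_j$ are independent invertible matrices.

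The iid theory goes back to Furstenberg and Kesten \cite{FK} and Le Page \cite{LP}. We refer to \cite{BQ,BM,CSXZ} for recent forms of the CLT and the Berry--Esseen theorem, and to \cite{DS} for iid matrices near the identity. Without stationarity, a law of large numbers was proved in \cite{GK}. Gorodetski, Kleptsyn and Monakov \cite{GKM} proved the CLT in $SL(2,\bbR)$ when the laws of the $g_j$ stay in a compact set of nondegenerate measures, which forces the variance to grow linearly. The work closest to ours is due to Hafouta \cite{Haf}. He obtained the rate $O(1/\sig_n)$ in $GL(d,\bbR)$, however slowly $\sig_n$ grows, for uniformly bounded matrices which contract the projective space on average at a uniform rate. Local limit theorems in that setting appear in \cite{Haf2}.

The constants in these results depend on the nondegeneracy or on the contraction rate. They do not cover a general deterministic product perturbed by a noise that tends to zero. For bounded matrices with absolutely continuous noise of size $\ve$, Bednarski, DeWitt and Quas \cite{BDQ} showed that the logarithms of the singular values separate at a speed of order at least $\ve^2$. Finer asymptotics are known for particular products, such as the free Schr\"odinger cocycle with a weak or decaying random potential \cite{KLS,KVV} and a class of random Jacobi matrices \cite{ABZ}. There the proofs use explicit knowledge of the unperturbed product.

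We allow the unperturbed product to be arbitrary. We take $g_j=A_j(I+\ve_j\Gamma_j)$, where the $A_j$ are deterministic and the $\Gamma_j$ are independent, centered and bounded, with bounded densities (Assumption \ref{Ass}). The answer depends on the dimension.

For $d=2$ there is no competition at all. The bound $C/\sig_n$ holds with a constant that is independent of the $A_j$ and the $\ve_j$ (Theorem \ref{BE}), just as for independent summands. In particular the CLT holds whenever $\sum_j\ve_j^2=\infty$. The contraction assumed in \cite{Haf} becomes a conclusion, once coordinates are chosen properly and time is measured by the variance (Theorem \ref{Contr}).

For $d\geq3$ the CLT holds when $\sig_n$ is much larger than $\max_j\ln(1/\ve_j)$ (Theorem \ref{AllD}), and it can fail when the two are comparable. For a common noise level $\ve\geq 1/n$ this gives exact thresholds of Dobrushin type, namely $n^{-1/2}$ for $d=2$ and $n^{-1/2}\ln n$ for $d\geq3$ (Theorem \ref{Thresh}).

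The results are stated in Section \ref{Sec2} and the positive ones are proved in Section \ref{Sec3}. In Section \ref{Sec4} we use the uniformity of the constant to pass to degenerate noise. This covers one-dimensional Schr\"odinger operators with any background potential, at any energy, with independent Gaussian or uniform disorder of any site-dependent strength. The counterexamples are in Section \ref{Sec5}.

The main new tool is the quantity
$$
J(\nu)=\frac12\iint\rho(x)^2\rho(y)^2(x-y)^2\,dx\,dy,
$$
defined for a probability measure $\nu=\rho(x)dx$ on the projective line. It is invariant under $GL(2,\bbR)$, so the $A_j$ do not affect it. We show that noise of any size keeps it bounded. Hence the law of the direction is uniformly regular in suitable coordinates, however concentrated it is in the original ones. The idea that averaging lowers a large $L^2$ energy was used in \cite{GKM2}, in a fixed metric and for uniformly nondegenerate noise. Our martingale is the finite horizon version of the one in \cite{BQ}. The conditioning in the proof of Proposition \ref{MartBE} follows \cite{BLW,Jir}. The counterexample for $d\geq3$ makes the noise imitate the diagonal example of \cite{FK}.

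\section{Preliminaries and main results}\label{Sec2}
\subsection{The setup and standing assumptions}
Let $d\geq2$. Fix $A_1,\dots,A_n\in GL(d,\bbR)$, numbers $\ve_1,\dots,\ve_n\in(0,1/2]$ and a vector $x_0\neq0$. Put
$$
h_j=I+\ve_j\Gamma_j,\qquad g_j=A_jh_j,\qquad S_n=\ln\|g_n\cdots g_1x_0\|,\qquad\sig_n^2=\Var(S_n).
$$
Norms of vectors are Euclidean and norms of matrices are operator norms. The following is assumed in all the results of this section.

\begin{assumption}\label{Ass}
The random $d\times d$ matrices $\Gamma_j$ are independent, $\|\Gamma_j\|\leq1$, $\bbE[\Gamma_j]=0$, and each $\Gamma_j$ has a density on $\bbR^{d\times d}$ bounded by $\ka$.
\end{assumption}

Unless we say otherwise, $c$ and $C$ are positive constants that depend only on $d$ and $\ka$, and $C_p$ may also depend on $p$.

\begin{remark}
Additive noise is included: if $\|A_j^{\pm1}\|\leq R$ and $R\ve_j\leq1/2$, then $A_j+\ve_j\Gamma_j$ has the above form with noise level $R\ve_j$ and density bound $\ka R^{2d^2}$.

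Some regularity of the noise is necessary for Theorem \ref{BE}. Suppose that $h_1x_0$ takes finitely many values, not all collinear, and let $A_1$ tend to a singular matrix that kills some but not all of them. Then $\sig_1\to\infty$, while $S_1$ keeps an atom of fixed mass.
\end{remark}

For $0\leq a\leq b\leq n$ and $v\neq0$ set $G_{a,b}=g_b\cdots g_{a+1}$ and
$$
U_a(v)=\bbE[\ln\|G_{a,n}v\|],\qquad M_{a,b}(v)=U_b(G_{a,b}v)-U_a(v),\qquad D_j(v)=M_{j-1,j}(v).
$$
Let $\cF_b$ be generated by $\Gamma_1,\dots,\Gamma_b$. Then
\begin{equation}\label{Doob}
M_{a,b}(v)=\bbE\big[\ln\|G_{a,n}v\|\,\big|\,\cF_b\big]-\bbE[\ln\|G_{a,n}v\|].
\end{equation}
This is a martingale in $b$, and it depends only on the direction of $v$ and on $\Gamma_{a+1},\dots,\Gamma_b$. With $v_j=G_{0,j}x_0$ we have $S_n-\bbE[S_n]=\sum_{j=1}^nD_j(v_{j-1})$. We call
$$
\sig_{a,b}^2=\bbE[M_{a,b}(v_a)^2]=\sum_{a<j\leq b}\bbE[D_j(v_{j-1})^2]
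$$
the variance of the interval $(a,b]$. Thus $\sig_{0,n}=\sig_n$. The difference between the dimensions is contained in the next proposition.

\begin{proposition}\label{Key}
Let $K=1$ if $d=2$, and $K=\max_{j\leq n}\ln(1/\ve_j)$ if $d\geq3$. For all $p\geq2$, all $a\leq b$, all $j$ and all $v,v'\neq0$,
\begin{align}
\|M_{a,b}(v)-M_{a,b}(v')\|_{L^p}&\leq C_pK,\label{KeyA}\\
\bbE[|D_j(v)|^p]&\leq C_pK^{p-2}\,\bbE[D_j(v)^2].\label{KeyB}
\end{align}
\end{proposition}

\subsection{Growth of the variance and Berry--Esseen theorems}
\begin{theorem}\label{VarThm}
In every dimension, $\sig_{a,b}^2\geq c\sum_{a<j\leq b}\ve_j^2$. In particular $\sig_n^2\geq c\sum_{j\leq n}\ve_j^2$.
\end{theorem}

Let $\Phi$ be the standard normal distribution function. For a random variable $S$ with finite positive variance write
$$
\Delta(S)=\sup_{t\in\bbR}\Big|\bbP\big(S-\bbE[S]\leq t\sqrt{\Var(S)}\big)-\Phi(t)\Big|.
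$$
Our main result is the following.

\begin{theorem}\label{BE}
Let $d=2$. There is a constant $C$, depending only on $\ka$, such that for all $n$, $(A_j)$, $(\ve_j)$ and $x_0$,
$$
\Delta(S_n)\leq C/\sig_n.
$$
\end{theorem}

The order $1/\sig_n$ is the best possible already for iid sums, which arise here in the limit $A_j\to\diag(1,0)$.

Let $\dist(x,y)=\|x\wedge y\|/(\|x\|\|y\|)$ be the distance between the directions of $x$ and $y$. The next result should be compared with the standing assumption of \cite{Haf}.

\begin{theorem}\label{Contr}
Let $d=2$. There are deterministic $B_0,\dots,B_n\in GL(2,\bbR)$ such that the matrices $\hat G_{a,b}=B_bG_{a,b}B_a^{-1}$ satisfy
$$
\bbE\left[\ln\frac{\dist(\hat G_{a,b}x,\hat G_{a,b}y)}{\dist(x,y)}\right]\leq C-c\,\sig_{a,b}^2
$$
for all $a\leq b$ and all non-collinear $x,y$.
\end{theorem}

\begin{theorem}\label{AllD}
Let $d\geq3$ and $K=\max_{j\leq n}\ln(1/\ve_j)$. Then $\Delta(S_n)\leq C(K/\sig_n)^{2/5}$.
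\end{theorem}

We do not claim that the exponent $2/5$ is optimal. As an example, for $\ve_j=\frac12j^{-\alpha}$ with $\alpha\geq0$, the CLT holds for every sequence $(A_j)$ if $d=2$ and $\alpha\leq1/2$, or if $d\geq3$ and $\alpha<1/2$.

\subsection{The noise thresholds}
\begin{theorem}\label{Thresh}
Let the $\Gamma_j$ be iid, with any fixed law satisfying Assumption \ref{Ass}, and let $1/n\leq\ve(n)\leq1/2$. Take $\ve_1=\dots=\ve_n=\ve(n)$, and let $\Delta_n$ be the supremum of $\Delta(S_n)$ over all $x_0$ and all $A_1,\dots,A_n$ with $\|A_j^{\pm1}\|\leq2$.
\begin{enumerate}
\item[(i)] If $d=2$, then $\Delta_n\to0$ if and only if $\ve(n)\sqrt n\to\infty$.
\item[(ii)] If $d\geq3$, then $\Delta_n\to0$ if and only if $\ve(n)\sqrt n/\ln n\to\infty$. When this fails, $x_0$ and the $A_j$ can be chosen so that both $\Delta(S_n)$ and $\sig_n/\ln n$ are bounded away from zero along a subsequence.
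\end{enumerate}
The same holds if the supremum is taken over all invertible $A_j$.
\end{theorem}

Thus Theorem \ref{BE} is false for every $d\geq3$, and $K$ in Theorem \ref{AllD} cannot be replaced by a quantity of smaller order.

\section{Proof of the main results}\label{Sec3}
When one step is discussed we write $h=I+\ve\Gamma$. Assumption \ref{Ass} is preserved by transposition and by orthogonal conjugation. Integrating out the other entries, we see that for unit vectors $v,e$ both $\Gamma v$ and $\langle e,\Gamma v\rangle$ have densities bounded by $C$.

\subsection{One step estimates}
\begin{lemma}\label{Small}
Let $G$ be invertible, $\|v\|=1$ and $s=\|Gv\|+\ve\|G\|$. Then $\|Ghv\|\leq s$, and $\bbP(\|Ghv\|\leq rs)\leq Cr$ for all $r>0$.
\end{lemma}
\begin{proof}
The first claim is clear. If $\|Gv\|\geq2\ve\|G\|$, then $\|Ghv\|\geq s/3$ and the second is clear too. Otherwise $s\leq3\ve\|G\|$. There is a unit vector $e$ with $\|Gw\|\geq\|G\|\,|\langle e,w\rangle|$ for all $w$, and $\langle e,hv\rangle$ has density at most $C/\ve$. So the probability is at most $\bbP(|\langle e,hv\rangle|\leq3r\ve)\leq Cr$.
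\end{proof}

Apply the lemma conditionally on $G=G_{j,n}A_j$, and let $R=\ln s-\ln\|Gh_jv\|\geq0$. Since $s$ is independent of $\cF_j$, we have $D_j(v)=\bbE[R]-\bbE[R|\cF_j]$. Jensen's inequality gives
\begin{equation}\label{ExpMom}
\bbE[e^{|D_j(v)|/2}]\leq C.
\end{equation}

Let $\lambda_j=\ln\det h_j-\bbE[\ln\det h_j]$, so that $|\lambda_j|\leq C\ve_j$.

\begin{lemma}\label{OneVar}
For all $v\neq 0$ we have $\bbE[D_j(v)^2]\geq c\ve_j^2$. If $d=2$, then also
$$
\bbE[(2D_j(v)-\lambda_j)^2]\geq c\,\bbE[D_j(v)^2].
$$
\end{lemma}
\begin{proof}
Let $\|v\|=1$. The vector $w=hv$ has density at most $C\ve^{-d}$ on the ball of radius $\ve$ about $v$. By homogeneity, $D_j(v)=\ln\|w\|+\phi(w/\|w\|)$ for some function $\phi$. For $\eta\in(0,1)$, the part of the ball where this is at most $\eta\ve$ in absolute value meets each ray from the origin in length at most $C\eta\ve$. So its volume is at most $C\eta\ve^d$, and $\bbP(|D_j(v)|\leq\eta\ve)\leq C\eta$. A small $\eta$ gives the first claim.

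Let $d=2$ and rotate so that $v=e_1$. Then $D_j(v)$ depends only on the first column $w$ of $h$, and $\|w\|\geq1/2$. For fixed $w$, the determinant is a linear function of the second column. The possible second columns with $|2D_j(v)-\lambda_j|\leq\eta\ve$ therefore have area at most $C\eta\ve^2$. As before, $\bbE[(2D_j(v)-\lambda_j)^2]\geq c\ve^2$. To finish, use $4D_j(v)^2\leq2(2D_j(v)-\lambda_j)^2+C\ve^2$.
\end{proof}

Since $v_{j-1}$ is independent of $\Gamma_j$, Theorem \ref{VarThm} follows.

\begin{proof}[Proof of Proposition \ref{Key} for $d\geq3$]
Let $a<n$, and apply Lemma \ref{Small} conditionally on $G=G_{a+1,n}A_{a+1}$ to unit vectors $v$ and $v'$. Both values of $s$ lie in $[\ve_{a+1}\|G\|,2\|G\|]$. Hence $\ln\|G_{a,n}v\|-\ln\|G_{a,n}v'\|$ has $L^p$ norm at most $C_pK$, and \eqref{Doob} gives \eqref{KeyA}. By \eqref{ExpMom} and Lemma \ref{OneVar},
$$
\bbE\big[|D_j(v)|^p;\,|D_j(v)|>8K\big]\leq C_pe^{-2K}\leq C_p\ve_j^2\leq C_p\bbE[D_j(v)^2].
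$$
As $K\geq\ln2$, this gives \eqref{KeyB}.
\end{proof}

\subsection{A projective invariant}
Here $d=2$. A direction is described by its angle $\theta$ modulo $\pi$, or by its slope $x=\tan\theta$. Let $\nu$ be a probability measure on the projective line with an angular density $f\in L^2$, and let $\rho$ be its density in the variable $x$. Define the positive definite matrix
$$
\cE(\nu)=\int\rho(x)^2\begin{pmatrix}1&x\\x&x^2\end{pmatrix}dx
=\int_0^\pi f(\theta)^2\begin{pmatrix}\cos^2\theta&\cos\theta\sin\theta\\\cos\theta\sin\theta&\sin^2\theta\end{pmatrix}d\theta.
$$
Its trace is $\|f\|_2^2$, and its determinant is the quantity $J(\nu)$ from the introduction.

For $g\in GL(2,\bbR)$ write $g(1,x)^T=\ell(x)(1,\tilde x)^T$. Then $d\tilde x/dx=\det g/\ell(x)^2$, so the image measure $g\nu$ has density $\rho(x)\ell(x)^2/|\det g|$ at $\tilde x$. Changing variables, we get
\begin{equation}\label{Covar}
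\cE(g\nu)=\frac{g\,\cE(\nu)\,g^T}{|\det g|},\qquad J(g\nu)=J(\nu).
\end{equation}

\begin{proposition}\label{Energy}
There is $J_0$, depending only on $\ka$, such that for all such $\nu$ and all $\ve\in(0,1/2]$ the measure $\nu'=\bbE[h\nu]$ satisfies $J(\nu')\leq\max(J(\nu),J_0)$.
\end{proposition}

We need a form of Nash's inequality.

\begin{lemma}\label{Nash}
Let $\rho$ and $q$ be probability densities on $\bbR$, with $a=\int\rho^2<\infty$. Suppose that $q$ is supported in $[-2\ve,2\ve]$ and $q\leq L/\ve$. Then
$$
\int(\rho*q)^2\leq a\big(1-c_L\min(1,\ve^2a^2)\big),
$$
where $c_L>0$ depends only on $L$.
\end{lemma}
\begin{proof}
Fix $\xi\neq0$, $\alpha\in\bbR$ and $\eta\in(0,1)$. The points $t\in[-2\ve,2\ve]$ for which $\xi t-\alpha$ is within $\eta\min(1,\ve|\xi|)$ of $2\pi\mathbb Z$ have total length at most $8\eta\ve$. For $\eta=1/(16L)$ their $q$-measure is at most $1/2$. Taking $\alpha=\arg\hat q(\xi)$ gives $|\hat q(\xi)|\leq1-c_L\min(1,\ve^2\xi^2)$. Next, $\int|\hat\rho|^2=2\pi a$ and $|\hat\rho|\leq1$, so at least half of this integral comes from $|\xi|\geq a$. The claim follows from Plancherel's theorem.
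\end{proof}

\begin{proof}[Proof of Proposition \ref{Energy}]
Rotate so that $\cE(\nu)=\diag(a,b)$ with $a\geq b$. Put $J=ab$ and $u=\ve a$. The number $u$ compares the noise with the width of $\nu$. Let $a',b'$ be the diagonal entries of $\cE(\nu')$, so that $J(\nu')\leq a'b'$. We prove two bounds on this product.

\emph{The first bound.} By \eqref{Covar} the diagonal entries of $\cE(h\nu)$ are
$$
a_h=\frac{h_{11}^2a+h_{12}^2b}{\det h},\qquad b_h=\frac{h_{21}^2a+h_{22}^2b}{\det h}.
$$
We have $h_{11}\geq1/2$ and $1/4\leq\det h\leq9/4$, so $a_h\geq a/9$. Since $\Gamma$ is centered, the terms of first order in $\ve$ have mean zero, and
$$
\bbE[a_h]\leq a+C\ve^2a,\qquad\bbE[b_h]\leq b+C\ve^2a.
$$
By convexity of the square, $b'\leq\bbE[b_h]$.

For $a'$ there is a gain. Write
$$
h=\begin{pmatrix}1&0\\t&1\end{pmatrix}h^\circ,\qquad t=\frac{h_{21}}{h_{11}},\qquad h^\circ=\begin{pmatrix}h_{11}&h_{12}\\0&h_{22}-th_{12}\end{pmatrix}.
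$$
The first factor acts on slopes by $x\mapsto x+t$, and $|t|\leq2\ve$. The pair $(t,h^\circ)$ has density at most $C\ve^{-4}$, and $h^\circ$ ranges over a set of volume at most $C\ve^3$. So with probability at least $1/2$ the marginal density of $h^\circ$, evaluated at $h^\circ$, is at least $c\ve^{-3}$. On that event the conditional density $q$ of $t$ given $h^\circ$ is at most $C/\ve$.

Let $\rho^\circ$ be the density of $h^\circ\nu$ in the variable $x$. Then $\int(\rho^\circ)^2=a_h$, and $\nu'$ has density $\bbE[\rho^\circ*q]$. We use Lemma \ref{Nash} on the above event and $\int(\rho^\circ*q)^2\leq a_h$ off it. This gives
$$
a'\leq\bbE\int(\rho^\circ*q)^2\leq a\big(1+C\ve^2-c\min(1,u^2)\big).
$$
Since $\ve^2\leq\ve^2a/b=u^2/J$, there are constants $c_1,J_1>0$ with
\begin{equation}\label{First}
J(\nu')\leq J\exp\Big(c_1\Big(\frac{J_1u^2}{J}-\min(1,u^2)\Big)\Big).
\end{equation}

\emph{The second bound.} Let $\mathcal P$ be the action of $\nu\mapsto\bbE[h\nu]$ on angular densities, and let $f'=\mathcal Pf$. The maps induced by $h$ are uniformly bi-Lipschitz, so $\mathcal P$ has norm at most $C$ on $L^2$. For each $v$ the angle of $hv$ has density at most $C/\ve$. Hence $f'\leq C/\ve$ and $a'\leq\|f'\|_2^2\leq C/\ve$. Since $h$ moves every angle by at most $2\ve$,
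$$
|\sin\theta|\,f'(\theta)\leq\mathcal P(|\sin|\,f)(\theta)+2\ve f'(\theta).
$$
Taking $L^2$ norms gives $b'\leq C(b+\ve)$. Therefore
\begin{equation}\label{Second}
J(\nu')\leq C(b/\ve+1)=C(J/u+1).
\end{equation}

If $J_1u^2\leq J$ and $J\geq J_1$, then \eqref{First} gives $J(\nu')\leq J$. If $J_1u^2\leq J<J_1$, it gives $J(\nu')\leq e^{c_1}J_1$. If $J_1u^2>J$, then \eqref{Second} gives $J(\nu')\leq C(\sqrt{J_1J}+1)$. Each of these is at most $\max(J,J_0)$ when $J_0$ is large enough.
\end{proof}

\subsection{Proof of Proposition \ref{Key} for $d=2$}
Let $y$ be uniform on the unit circle and independent of the $\Gamma_j$. Let $y_j=G_{j,n}^Ty$, and let $\nu_j$ be the law of its direction. We have $y_{j-1}=h_j^TA_j^Ty_j$, where $h_j$ is independent of $y_j$, and $\nu_n$ is uniform. By \eqref{Covar} and Proposition \ref{Energy}, $J(\nu_j)\leq C$ for all $j$.

Let $B_j$ be the positive multiple of $\cE(\nu_j)^{1/2}$ for which $\bbE[\ln\|B_j^{-1}y_j\|]=-\ln2$. By \eqref{Covar}, the angular density $f_j$ of $B_j^{-1}y_j$ satisfies
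$$
\|f_j\|_2^2=2\sqrt{J(\nu_j)}\leq C.
$$
For every $w\neq0$ we have $\ln\|w\|=\ln2+\bbE[\ln|\langle y,w\rangle|]$. Also $\langle y_j,v\rangle=\langle B_j^{-1}y_j,B_jv\rangle$. Hence
\begin{equation}\label{Pot}
U_j(v)=\ln\|B_jv\|+u_j(B_jv),\qquad u_j(w)=\int_0^\pi\ln|\cos(\theta-\theta_w)|\,f_j(\theta)\,d\theta,
\end{equation}
where $\theta_w$ is the angle of $w$. The Cauchy--Schwarz inequality gives $|u_j|\leq C$. It also gives, for $p\geq1$ and $\delta=\dist(w,w')$,
\begin{equation}\label{Hold}
\int_0^\pi\left|\ln\left|\frac{\cos(\theta-\theta_w)}{\cos(\theta-\theta_{w'})}\right|\right|^pf_j(\theta)\,d\theta\leq C_p\,\delta^{1/2}.
\end{equation}
Indeed, the $2p$-th power of the absolute value of the logarithm has Lebesgue integral $O(\delta)$. Within distance $2\delta$ of the singularities this follows by scaling, and at distance $r\geq2\delta$ the logarithm is $O(\delta/r)$. In particular $|u_j(w)-u_j(w')|\leq C\dist(w,w')^{1/2}$.

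Normalize $v,v'$ so that $\|B_av\|=\|B_av'\|=1$. The difference $\ln\|G_{a,n}v\|-\ln\|G_{a,n}v'\|$ is the conditional expectation of $\ln|\langle y_a,v\rangle/\langle y_a,v'\rangle|$ given $\cF_n$. So \eqref{Doob} and \eqref{Hold} give
\begin{equation}\label{MHold}
\bbE[|M_{a,b}(v)-M_{a,b}(v')|^p]\leq C_p\dist(B_av,B_av')^{1/2},
\end{equation}
which implies \eqref{KeyA}.

In view of \eqref{ExpMom}, to prove \eqref{KeyB} it suffices to show that for each $v$ either $|D_j(v)|\leq C$ almost surely, or $\bbE[D_j(v)^2]\geq c$. Let $\|v\|=1$, $\ve=\ve_j$, $w=h_jv$ and $G=B_jA_j/\|B_jA_j\|$. By \eqref{Pot},
$$
D_j(v)=\ln\|Gw\|+u_j(Gw)+\text{const}.
$$
Write $Gw=\langle a_1,w\rangle b_1+s\langle a_2,w\rangle b_2$ with orthonormal bases $(a_i)$, $(b_i)$ and $0<s\leq1$. Let $\eta\in(0,1)$ be a constant, to be fixed below.

Suppose that $|\langle a_1,v\rangle|\geq2\ve$ or $s\geq\eta\ve$. On the disc $\|w-v\|\leq\ve$ the function $\|Gw\|$ is then at least $\eta\ve/2$, and it varies by at most $2\ve$. Hence $|D_j(v)|\leq C+\ln(1+4/\eta)$.

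In the remaining case $\zeta=\langle a_1,w\rangle/\ve$ satisfies $|\zeta|\leq3$ and has density at most $C$. So $\ln|\zeta|$ also has density at most $C$. When $|\zeta|\geq\sqrt\eta$ we have $\dist(Gw,b_1)\leq2\sqrt\eta$, and therefore $D_j(v)=\ln|\zeta|+\text{const}+O(\eta^{1/4})$. Thus
$$
\bbP(|D_j(v)|\leq\eta^{1/4})\leq C\eta^{1/2}+C\eta^{1/4},
$$
with $C$ independent of $\eta$. We fix $\eta$ so that the right side is at most $1/2$. Then $\bbE[D_j(v)^2]\geq\sqrt\eta/2$. \qed

\subsection{Moment estimates and the proof of Theorem \ref{AllD}}
\begin{lemma}\label{Mom}
With $K$ as in Proposition \ref{Key}, $\|M_{a,b}(v)\|_{L^p}\leq C_p(K+\sig_{a,b})$ for all $v\neq0$ and $p\geq2$.
\end{lemma}
\begin{proof}
Let $a\leq j\leq b$. Comparing an arbitrary $w$ with $v_j$ in \eqref{KeyA}, we get
$$
\|M_{j,b}(w)\|_{L^2}\leq s:=\sig_{a,b}+CK.
$$
Let $q_j=\bbE[D_j(G_{a,j-1}v)^2|\cF_{j-1}]$ and $Q=\sum_{a<j\leq b}q_j$. Then $\bbE[\sum_{i=j}^bq_i|\cF_{j-1}]\leq s^2$. Summing over the largest index first, we obtain for every integer $m\geq1$
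$$
\bbE[Q^m]\leq m!\sum_{j_1\leq\dots\leq j_m}\bbE[q_{j_1}\cdots q_{j_m}]\leq m!\,s^{2m}.
$$
Rosenthal's inequality for martingales \cite[Theorem 2.12]{HH} and \eqref{KeyB} now give
$$
\bbE[|M_{a,b}(v)|^p]\leq C_p\Big(\bbE[Q^{p/2}]+\sum_j\bbE[|D_j(G_{a,j-1}v)|^p]\Big)\leq C_p(s^p+K^{p-2}s^2).\qedhere
$$
\end{proof}

By \eqref{ExpMom}, the variance of a single step is at most a constant $C_0$. So if $C_0\leq V\leq\sig_{a,b}^2$, then $(a,b]$ can be cut into consecutive intervals with variances in $[V,3V]$. To do so, close an interval as soon as its variance reaches $V$, and attach the remainder to the last one. We call these intervals \emph{$V$-blocks}.

\begin{proof}[Proof of Theorem \ref{AllD}]
We may assume that $\eta=(K/\sig_n)^{3/5}$ is small. Put $V=K^2/\eta^2$ and cut $(0,n]$ into $V$-blocks $(a_{k-1},a_k]$, $k\leq N$, where $N\leq\sig_n^2/V$. The summands of $S'=\sum_kM_{a_{k-1},a_k}(e_1)$ are independent and centered. The variables $M_{a_{k-1},a_k}(v_{a_{k-1}})-M_{a_{k-1},a_k}(e_1)$ are martingale differences, so by \eqref{KeyA}
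$$
\|S_n-\bbE[S_n]-S'\|_{L^2}\leq CK\sqrt N\leq C\eta\sig_n.
$$
In particular $\|S'\|_{L^2}=(1+O(\eta))\sig_n$. The classical Berry--Esseen theorem and Lemma \ref{Mom} give
$$
\Delta(S')\leq CNV^{3/2}/\sig_n^3\leq CK/(\eta\sig_n)=C\eta^{2/3}.
$$
By Chebyshev's inequality, $|S_n-\bbE[S_n]-S'|\leq\eta^{2/3}\sig_n$ outside an event of probability at most $C\eta^{2/3}$. Hence $\Delta(S_n)\leq C\eta^{2/3}$.
\end{proof}

\subsection{Proof of Theorem \ref{Contr}}
We use the matrices $B_j$ from \eqref{Pot}. For $x=B_av$ that formula gives
\begin{equation}\label{Norm}
\left|\ln\frac{\|\hat G_{a,b}x\|}{\|x\|}-M_{a,b}(v)\right|\leq C.
\end{equation}
Write $\ln|\det\hat G_{a,b}|=-\tau_{a,b}+\Lambda_{a,b}$, where $\Lambda_{a,b}=\sum_{a<j\leq b}\lambda_j$. The numbers $\tau_{a,b}$ are deterministic and additive over adjacent intervals. By Hoeffding's inequality and Theorem \ref{VarThm},
\begin{equation}\label{Lam}
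\|\Lambda_{a,b}\|_{L^p}\leq C_p\sig_{a,b}.
\end{equation}
In dimension two, $\|gx\wedge gy\|=|\det g|\,\|x\wedge y\|$. So for non-collinear $x=B_av$ and $y=B_av'$,
\begin{equation}\label{Ratio}
\ln\frac{\dist(\hat G_{a,b}x,\hat G_{a,b}y)}{\dist(x,y)}\leq C-\tau_{a,b}+\Lambda_{a,b}-M_{a,b}(v)-M_{a,b}(v').
\end{equation}
The last three terms are centered, and it remains to bound $\tau=\tau_{a,b}$ from below.

Let $Y=2M_{a,b}(v_a)-\Lambda_{a,b}$. We apply the inequality $|\det g|\leq\|ge_1\|\|ge_2\|$ to $\hat G_{a,b}$ and use \eqref{Norm} and \eqref{KeyA}. This gives a random variable $R$ with $\bbE[|R|]\leq C$ and
$$
Y+\tau+R\geq0.
$$
As $Y$ is centered, the left side has $L^1$ norm $\tau+\bbE[R]$. Consequently
$$
\tau\geq-C\qquad\text{and}\qquad\bbE[|Y|]\leq2\max(\tau,0)+C.
$$
On the other hand, $Y$ is the sum of the martingale differences $2D_j(v_{j-1})-\lambda_j$, so $\|Y\|_{L^2}\geq c\sig_{a,b}$ by Lemma \ref{OneVar}. If $\sig_{a,b}\geq1$, then $\|Y\|_{L^4}\leq C\sig_{a,b}$ by Lemma \ref{Mom} and \eqref{Lam}. H\"older's inequality then gives $\bbE[|Y|]\geq\|Y\|_{L^2}^3/\|Y\|_{L^4}^2\geq c\sig_{a,b}$. Hence there is a constant $V_0\geq\max(1,C_0)$ such that
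\begin{equation}\label{Tau}
\sig_{a,b}^2\geq V_0\quad\Longrightarrow\quad\tau_{a,b}\geq1.
\end{equation}
Cutting into $V_0$-blocks, we get $\tau_{a,b}\geq\sig_{a,b}^2/(3V_0)-C$ for all $a\leq b$. \qed

\subsection{Proof of Theorem \ref{BE}}
The matrices $\hat G_{a,b}$ are not uniformly bounded, so the Berry--Esseen theorem of \cite{Haf} does not apply to them. We use the following proposition instead. For a function $F$ of independent random elements $\omega_1,\dots,\omega_N$, let $\nabla_iF=F-F^{(i)}$, where $F^{(i)}$ is obtained by replacing $\omega_i$ with an independent copy.

\begin{proposition}\label{MartBE}
Let $X_k=X_k(\omega_1,\dots,\omega_k)$, $k\leq N$, be martingale differences for the filtration generated by the $\omega_k$. Suppose that for all $i\leq k$,
$$
\bbE[X_k^2]\geq1,\qquad\|X_k\|_{L^4}\leq L,\qquad\|\nabla_iX_k\|_{L^4}\leq L(1+k-i)^{-9}.
$$
Then $\Delta(X_1+\dots+X_N)\leq C_LN^{-1/2}$, where $C_L$ depends only on $L$.
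\end{proposition}
\begin{proof}
In this proof constants depend only on $L$, and we may assume that $N$ is large. The variable $\bbE[\nabla_iF|\omega_1,\dots,\omega_i]$ is the $i$-th martingale difference of $F$. Hence
\begin{equation}\label{ES}
|\Cov(F,F')|\leq\sum_i\|\nabla_iF\|_{L^2}\|\nabla_iF'\|_{L^2}.
\end{equation}
Let $T_{a,b}=\sum_{a<k\leq b}X_k$. Let $\varphi_{a,b}$ be its characteristic function, and let $\gamma_{a,b}(t)=\exp(-t^2\Var(T_{a,b})/2)$. We omit the indices when $(a,b)=(0,N)$. Note that $\|\nabla_iT_{a,b}\|_{L^4}\leq C$ always, and $\|\nabla_iT_{a,b}\|_{L^4}\leq C(1+a-i)^{-8}$ for $i\leq a$.

\emph{Small frequencies.} Let $|t|\leq1$. Taylor's formula and the martingale property give
$$
\varphi_{a,k}(t)-\gamma_{k-1,k}(t)\varphi_{a,k-1}(t)=-\frac{t^2}2\Cov(e^{\mathrm itT_{a,k-1}},X_k^2)+O(|t|^3).
$$
By \eqref{ES} the covariance is $O(|t|)$, because $\|\nabla_i(X_k^2)\|_{L^2}\leq2L\|\nabla_iX_k\|_{L^4}$. Iterating, we get
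$$
|\varphi_{a,b}(t)-\gamma_{a,b}(t)|\leq C|t|^3\sum_{r\geq0}e^{-rt^2/2}\leq C|t|.
$$
Take $l=\lfloor N/2\rfloor$. By \eqref{ES} again, $|\varphi(t)-\varphi_{0,l}(t)\varphi_{l,N}(t)|\leq Ct^2$. Applying the previous estimate to both factors yields
\begin{equation}\label{Low}
|\varphi(t)-\gamma(t)|\leq C|t|e^{-Nt^2/6}+Ct^2.
\end{equation}

\emph{Larger frequencies.} Let $m=\lceil N^{1/4}\rceil$, $\tilde X_k=\bbE[X_k|\omega_i,\,k-m\leq i\leq k]$ and $\tilde T=\sum_k\tilde X_k$. We have
$$
\|X_k-\tilde X_k\|_{L^4}\leq\sum_{i<k-m}\|\nabla_iX_k\|_{L^4}\leq Cm^{-8},
$$
so $\|T-\tilde T\|_{L^4}\leq C/N$. Call an index $i\leq N$ marked if it is a multiple of $2m+1$. For marked $i$, let $H_i$ be the sum of the $\tilde X_k$ with $i\leq k\leq i+m$. It depends only on the $\omega_k$ with $|k-i|\leq m$, and these ranges are disjoint. The other terms of $\tilde T$ involve no marked variable. Let $\psi_i$ be the integral of $e^{\mathrm itH_i}$ over $\omega_i$. Integrating over the marked variables first, we get
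$$
|\bbE[e^{\mathrm it\tilde T}]|\leq\prod_{i\text{ marked}}\bbE[|\psi_i|],\qquad\bbE[|\psi_i|^2]=\bbE[\cos(t\nabla_i\tilde T)].
$$
Now $\|\nabla_iT\|_{L^2}\geq\|X_i\|_{L^2}\geq1$. So $\|\nabla_i\tilde T\|_{L^2}\geq1/2$, while $\|\nabla_i\tilde T\|_{L^4}\leq C$. Hence there is a constant $t_0\in(0,1]$ such that $\bbE[|\psi_i|^2]\leq1-t^2/16$ for $|t|\leq t_0$. There are at least $cN^{3/4}$ marked indices, and therefore
\begin{equation}\label{High}
|\varphi(t)|\leq C|t|/N+\exp(-ct^2N^{3/4}),\qquad|t|\leq t_0.
\end{equation}

Since $\Var(T)\geq N$, Esseen's smoothing inequality \cite[XVI.3]{Fel} gives
$$
\Delta(T)\leq\int_{-t_0}^{t_0}\frac{|\varphi(t)-\gamma(t)|}{|t|}\,dt+\frac{C}{t_0\sqrt N}.
$$
We use \eqref{Low} for $|t|\leq N^{-1/4}$, and \eqref{High} together with $\gamma(t)\leq e^{-Nt^2/2}$ for the other $t$. Both parts are $O(N^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{BE}]
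We may assume that $\sig_n^2\geq V_0$. Cut $(0,n]$ into $V_0$-blocks $(a_{k-1},a_k]$, $k\leq N$, so that $N\geq\sig_n^2/(3V_0)$. Let $\omega_k$ consist of the $\Gamma_j$ in the $k$-th block, and let $X_k=M_{a_{k-1},a_k}(v_{a_{k-1}})$. These martingale differences sum to $S_n-\bbE[S_n]$. We have $\bbE[X_k^2]\geq1$, and $\|X_k\|_{L^4}\leq C$ by Lemma \ref{Mom}. It remains to estimate $\nabla_iX_k$ when $r=k-i-1\geq1$.

Put $a=a_i$ and $b=a_{k-1}$. Condition on $\omega_1,\dots,\omega_i$ and on the copy of $\omega_i$. This fixes the two vectors $v,v'$ at time $a$. Let
$$
\delta=\dist(B_bG_{a,b}v,B_bG_{a,b}v')\leq1.
$$
The interval $(a,b]$ consists of $r$ blocks, so $\tau_{a,b}\geq r$ by \eqref{Tau}. By Lemma \ref{Mom} and \eqref{Lam}, the last three terms in \eqref{Ratio} have $L^p$ norms at most $C_p\sqrt r$. Markov's inequality gives $\bbP(\delta>e^{-r/2})\leq C_pr^{-p/2}$. We take $p=72$ and apply \eqref{MHold} to the $k$-th block. This gives
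$$
\bbE[|\nabla_iX_k|^4]\leq C\bbE[\delta^{1/2}]\leq Cr^{-36}.
$$
Thus Proposition \ref{MartBE} applies, with $L$ depending only on $\ka$.
\end{proof}

\section{Applications}\label{Sec4}
\subsection{Limits in distribution}
Let $\mathcal L_\ka$ be the weak closure, among probability measures on $\bbR$, of the set of laws of all the variables $S_n$ allowed in Theorem \ref{BE}.

\begin{lemma}\label{Closure}
If the law of $S$ is in $\mathcal L_\ka$, then $\sig^2=\Var(S)$ is finite. If $\sig>0$, then $\Delta(S)\leq C/\sig$.
\end{lemma}
\begin{proof}
Let $S^{(k)}\to S$ in distribution, with $S^{(k)}$ as in Theorem \ref{BE}. By that theorem, $\bbP(|S^{(k)}|\leq R)\leq C(1+R)/\sqrt{\Var(S^{(k)})}$. So tightness implies that the variances are bounded. By Lemma \ref{Mom} the centered fourth moments are bounded, and by tightness so are the means. Hence the first two moments converge, and the inequality passes to the limit.
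\end{proof}

\subsection{Random shears}
Let $L\geq1$. Call a real random variable \emph{$L$-regular} if it is a nondegenerate Gaussian, or if for some $\ell>0$ it has a density that is supported in an interval of length $\ell$ and bounded by $L/\ell$. This property does not depend on location or scale. Uniform variables are $1$-regular. Put $\Theta(t)=\left(\begin{smallmatrix}1&t\\0&1\end{smallmatrix}\right)$.

\begin{theorem}\label{Shear}
Let $\xi_1,\dots,\xi_n$ be independent and $L$-regular. Let $A_1,\dots,A_n$ be real $2\times2$ matrices, possibly singular, and let $x\in\bbR^2$. Suppose that
$$
w=A_n\Theta(\xi_n)\cdots A_1\Theta(\xi_1)x
$$
does not have almost surely constant norm. Then $S=\ln\|w\|$ has finite variance $\sig^2$, and $\Delta(S)\leq C_L/\sig$, where $C_L$ depends only on $L$.
\end{theorem}
\begin{proof}
The vector $w$ is a nonzero polynomial in the $\xi_j$, so $w\neq0$ almost surely. We show that the law of $S$ is in $\mathcal L_{2L}$. Absorbing $\Theta(\bbE[\xi_j])$ into $A_j$, we may assume that the $\xi_j$ are centered.

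Suppose first that no $\xi_j$ is Gaussian, and let $\ell_j$ be the corresponding lengths. Let $\Gamma_j$ have $(1,2)$ entry $\xi_j/(2\ell_j)$, and let its other entries be independent and uniform on $[-1/2,1/2]$. Then Assumption \ref{Ass} holds with $\ka=2L$. With $P_j=\diag(2\ell_j/\ve,1)$ we have
$$
P_j(I+\ve\Gamma_j)P_j^{-1}\to\Theta(\xi_j)\qquad\text{as }\ve\to0.
$$
Choose invertible $A_j^\ve\to A_j$ and put $P_{n+1}=I$. The variable $S_n$ built from the deterministic matrices $P_{j+1}^{-1}A_j^\ve P_j$ and the vector $P_1^{-1}x$ then converges to $S$ almost surely.

A Gaussian variable is a limit in distribution of sums of independent uniform variables, and $\Theta(s+t)=\Theta(s)\Theta(t)$. Since $\mathcal L_{2L}$ is closed, the general case follows from the first one. Now apply Lemma \ref{Closure}.
\end{proof}

\subsection{Schr\"odinger operators and tridiagonal determinants}
\begin{corollary}\label{Schr}
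Let $\xi_1,\dots,\xi_n$ be independent and $L$-regular, with arbitrary means and variances. In each of the following cases $\Delta(S)\leq C_L/\sqrt{\Var(S)}$, provided that $S$ is not constant.
\begin{enumerate}
\item[(i)] $S=\frac12\ln(\psi_n^2+\psi_{n+1}^2)$, where $\psi_{j+1}+\psi_{j-1}+\xi_j\psi_j=E\psi_j$ for $1\leq j\leq n$. Here $E\in\bbR$ and $(\psi_0,\psi_1)\in\bbR^2\setminus\{0\}$ are deterministic.
\item[(ii)] $S=\ln|\det H|$, where $H$ is a real tridiagonal matrix with diagonal $\xi_1,\dots,\xi_n$ and deterministic off-diagonal entries.
\end{enumerate}
If every $\xi_j$ is Gaussian or uniform, then the constant is absolute.
\end{corollary}
\begin{proof}
We have
$$
\begin{pmatrix}t&-\beta\\1&0\end{pmatrix}=\Theta(t)\begin{pmatrix}0&-\beta\\1&0\end{pmatrix}.
$$
In (i) the transfer matrices have this form with $t=E-\xi_j$ and $\beta=1$. In (ii) the leading principal minors satisfy $p_j=\xi_jp_{j-1}-H_{j,j-1}H_{j-1,j}p_{j-2}$, with $(p_0,p_{-1})=(1,0)$. This gives the same form, and we finish the product with $A_n=\diag(1,0)$. In both cases Theorem \ref{Shear} applies.
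\end{proof}

The background potential enters through the means of the $\xi_j$. The bound is the same inside the bands, at their edges and in the gaps. Theorem \ref{VarThm} does not pass to this limit, so the corollary gives the CLT when the variance diverges but does not say when that happens.

\section{Sharpness of the thresholds}\label{Sec5}
We now prove Theorem \ref{Thresh}. The ``if'' parts, for arbitrary invertible $A_j$, follow from Theorems \ref{VarThm}, \ref{BE} and \ref{AllD}, because $\ln(1/\ve(n))\leq\ln n$.

For the converse, write $\ve=\ve(n)$ and, in this section only, $K=\ln(1/\ve)$ in every dimension. We pass to a subsequence on which $\ve\sqrt n$ is bounded if $d=2$, or $\ve\sqrt n/\ln n$ is bounded if $d\geq3$. Then $\ve\to0$, $K$ is comparable to $\ln n$, and $n\ve^2=O(K^2)$. Constants may now depend on these bounds and on the law of $\Gamma$. We take $x_0=e_1$ and build $(A_j)$ from two kinds of stretches, all with $\|A_j^{\pm1}\|\leq2$.

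\subsection{A quiet stretch}
For the first $n'\leq n$ steps let $A_j=\diag(1,\frac12,\dots,\frac12)$. Write $v_j=e^{T_j}(e_1+z_j)$ with $z_j\perp e_1$. For small $\ve$, induction gives $\|z_j\|\leq2\ve$. Hence
$$
T_j-T_{j-1}=\ln(1+\ve(\Gamma_j)_{11})+\ve\langle e_1,\Gamma_jz_{j-1}\rangle+O(\ve^3).
$$
The middle terms are martingale differences of size $O(\ve^2)$, and $n\ve^3\to0$. So, in probability,
\begin{equation}\label{Quiet}
T_{n'}-T\to0,\qquad\text{where }T=\sum_{j\leq n'}\ln(1+\ve(\Gamma_j)_{11}).
\end{equation}
The summands of $T$ are iid and of size $O(\ve)$.

\subsection{An amplifier}
Let $k$ be the integer with $1/32<4^k\ve\leq1/8$, and let $P=\diag(2,\frac12,1,\dots,1)$. Consider $k$ steps with $A_j=P^{-1}$ followed by $k$ steps with $A_j=P$. The product of these $g_j$ equals the product of the matrices
$$
P^ih_jP^{-i}=I+\ve4^i(\Gamma_j)_{12}\,e_1e_2^T+O(\ve2^i),
$$
where $i$ runs through $0,1,\dots,k,k-1,\dots,1$. So it equals $I+\zeta e_1e_2^T+O(\sqrt\ve)$, where $\zeta=\sum\ve4^i(\Gamma_j)_{12}$. We have $|\zeta|\leq1/3$ and $\Var(\zeta)\geq c$.

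Before these $2k$ steps put one step with $A_j=I+e_2e_1^T$. After them put $k$ steps with $A_j=\diag(1,\frac12,1,\dots,1)$, whose random product is $\diag(1,0,1,\dots,1)+O(\sqrt\ve)$. End with one step with $A_j=\diag(\beta,1,\dots,1)$, where $\beta=\exp(-\bbE[\ln(1+\zeta)])\in[\frac34,\frac32]$. We call these $3k+2$ steps an \emph{amplifier}. Their product is $H+O(\sqrt\ve)$, with a deterministic bound on the error, where
\begin{equation}\label{Amp}
He_1=e^\chi e_1,\qquad He_2=\beta\zeta e_1,\qquad He_i=e_i\quad(i\geq3),
\end{equation}
and $\chi=\ln(1+\zeta)-\bbE[\ln(1+\zeta)]$. The variable $\chi$ is centered, $|\chi|\leq1$ and $\Var(\chi)\geq c$. Thus an amplifier multiplies the first coordinate by a random factor of order one, and hardly mixes it with the third.

\subsection{The case $d=2$}
Take a quiet stretch of length $n-3k-2$ followed by one amplifier. By \eqref{Quiet} and \eqref{Amp}, $S_n-T-\chi\to0$ in probability, and $T$ and $\chi$ are independent. Since $n\ve^2$ is bounded, along a further subsequence $T-\bbE[T]$ converges in distribution to a normal variable, possibly degenerate, and $\chi$ converges to a bounded nonconstant variable. By Cram\'er's decomposition theorem \cite[XV.8]{Fel}, the sum of these independent limits is not normal. By the convergence of types theorem, $\Delta(S_n)$ does not tend to zero. This proves (i).

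\subsection{The case $d\geq3$}
Pass to a subsequence on which $n\Var(\ln(1+\ve\Gamma_{11}))/K^2$ has a finite limit $s^2$. Fix a small $\delta>0$ and let $m=\lfloor\delta^2K^2/\Var(\chi)\rfloor$. Take a quiet stretch, then one step with an orthogonal $A_j$ that sends $e_1$ to $(e_1+e_3)/\sqrt2$, and then $m$ amplifiers. The amplifiers use $O(K^3)=o(n)$ steps, so the quiet stretch has length $n-o(n)$.

Let $H_i$ and $\chi_i$ belong to the $i$-th amplifier, and put $W_i=\chi_1+\dots+\chi_i$. By Hoeffding's maximal inequality, the event $\Omega=\{\max_{i\leq m}|W_i|\leq K/20\}$ fails with probability at most $2e^{-c/\delta^2}$, where $c$ does not depend on $\delta$. By \eqref{Amp}, on $\Omega$ every product of consecutive $H_i$ has norm at most $R=C\ve^{-1/10}$. Expanding in the error terms, we see that on $\Omega$ the product of the amplifiers differs from $H_m\cdots H_1$ by at most
$$
R\big((1+CR\sqrt\ve)^m-1\big)=O(K^2\ve^{3/10})=o(1).
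$$
Since $H_m\cdots H_1(e_1+e_3)=e^{W_m}e_1+e_3$ and $R\ve\to0$, we obtain
\begin{equation}\label{Max}
S_n=T_{n'}+\max(W_m,0)+O(1)\qquad\text{on }\Omega.
\end{equation}

Let $Z,Z'$ be independent standard normal variables and $Z^+=\max(Z,0)$. By Lindeberg's theorem, $(T-\bbE[T],W_m)/K$ converges in distribution to $(sZ',\delta Z)$. Let $\varphi_n$ be the characteristic function of $(S_n-\bbE[T])/K$. By \eqref{Quiet} and \eqref{Max}, for every $t$,
$$
\limsup_n|\varphi_n(t)-\varphi(t)|\leq4e^{-c/\delta^2},\qquad\text{where }\varphi(t)=e^{-s^2t^2/2}\,\bbE[e^{\mathrm it\delta Z^+}].
$$

For a characteristic function $\psi$ put $\mathcal D(\psi)=|\psi(2)-\psi(1)^3\psi(-1)|$. This vanishes for every normal law, including the degenerate ones. The third cumulant of $Z^+$ is $c_3=\mu/2+2\mu^3>0$, where $\mu=(2\pi)^{-1/2}$. Expanding in cumulants gives $\mathcal D(\varphi)=e^{-2s^2}(c_3\delta^3+O(\delta^4))$. So we can fix $\delta$ so small that $\bbP(\Omega)\geq3/4$ and
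\begin{equation}\label{Defect}
\liminf_n\mathcal D(\varphi_n)\geq\mathcal D(\varphi)-20e^{-c/\delta^2}>0.
\end{equation}

If $\sig_n/K\to0$ along a subsequence, then $\mathcal D(\varphi_n)\to0$ along it, contrary to \eqref{Defect}. Suppose instead that $\Delta(S_n)\to0$ along a subsequence. By \eqref{Max}, $S_n$ lies in a deterministic interval of length $O(K)$ with probability at least $1/2$, so $\sig_n/K$ is bounded along it. Then for each fixed $t$, $\varphi_n(t)$ differs by $o(1)$ from the characteristic function of the normal law with the same mean and variance. Again $\mathcal D(\varphi_n)\to0$, contrary to \eqref{Defect}. Hence $\Delta(S_n)$ and $\sig_n/K$ are both bounded away from zero. This proves (ii). \qed

\begin{thebibliography}{99}
\bibitem{ABZ} F. Augeri, R. Butez and O. Zeitouni, \emph{A CLT for the characteristic polynomial of random Jacobi matrices, and the G$\beta$E}, Probab. Theory Related Fields 186 (2023).
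\bibitem{BM} P. G. Barrientos and D. Malicet, \emph{Limit theorems for random matrix products with a simple top Lyapunov exponent}, arXiv:2610.12678.
\bibitem{BDQ} S. Bednarski, J. DeWitt and A. Quas, \emph{Effective gaps between singular values of non-stationary matrix products subject to non-degenerate noise}, arXiv:2507.04058.
\bibitem{BQ} Y. Benoist and J.-F. Quint, \emph{Central limit theorem for linear groups}, Ann. Probab. 44 (2016).
\bibitem{BLW} I. Berkes, W. Liu and W. B. Wu, \emph{Koml\'os--Major--Tusn\'ady approximation under dependence}, Ann. Probab. 42 (2014).
\bibitem{CSXZ} Z.-J. Cai, Q.-M. Shao, H. Xiao and Z.-S. Zhang, \emph{Berry--Esseen bounds for products of random matrices under a $2+\delta$ polynomial moment}, arXiv:2610.33342.
\bibitem{Dob} R. L. Dobrushin, \emph{Central limit theorem for nonstationary Markov chains I, II}, Theory Probab. Appl. 1 (1956).
\bibitem{DS} M. Drabkin and H. Schulz-Baldes, \emph{Gaussian fluctuations of products of random matrices distributed close to the identity}, arXiv:1502.07845.
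\bibitem{Fel} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.
\bibitem{FK} H. Furstenberg and H. Kesten, \emph{Products of random matrices}, Ann. Math. Statist. 31 (1960).
\bibitem{GK} A. Gorodetski and V. Kleptsyn, \emph{Non-stationary version of Furstenberg theorem on random matrix products}, arXiv:2210.03805.
\bibitem{GKM} A. Gorodetski, V. Kleptsyn and G. Monakov, \emph{Central limit theorem for non-stationary random products of $SL(2,\bbR)$ matrices}, arXiv:2411.12003.
\bibitem{GKM2} A. Gorodetski, V. Kleptsyn and G. Monakov, \emph{H\"older regularity of stationary measures}, arXiv preprint, 2022.
\bibitem{Haf} Y. Hafouta, \emph{Limit theorems for inhomogeneous random walks on $GL(d,\bbR)$}, arXiv:2512.18494.
\bibitem{Haf2} Y. Hafouta, \emph{Local limit theorem and Edgeworth expansions for inhomogeneous random walks on $GL(d,\bbR)$}, arXiv:2608.02897.
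\bibitem{HH} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application}, Academic Press, 1980.
\bibitem{Jir} M. Jirak, \emph{Berry--Esseen theorems under weak dependence}, Ann. Probab. 44 (2016).
\bibitem{KLS} A. Kiselev, Y. Last and B. Simon, \emph{Modified Pr\"ufer and EFGP transforms and the spectral analysis of one-dimensional Schr\"odinger operators}, Comm. Math. Phys. 194 (1998).
\bibitem{KVV} E. Kritchevski, B. Valk\'o and B. Vir\'ag, \emph{The scaling limit of the critical one-dimensional random Schr\"odinger operator}, Comm. Math. Phys. 314 (2012).
\bibitem{LP} \'E. Le Page, \emph{Th\'eor\`emes limites pour les produits de matrices al\'eatoires}, Lecture Notes in Math. 928, Springer, 1982.
\bibitem{SV} S. Sethuraman and S. R. S. Varadhan, \emph{A martingale proof of Dobrushin's theorem for non-homogeneous Markov chains}, Electron. J. Probab. 10 (2005).
\end{thebibliography}
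\end{document}
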